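# Where the rank hierarchy of quantum linear classifiers ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyurik, van Vreumingen and Dunjko proposed the rank of the measured observable as a parameter for structural risk minimization. They showed that raising it makes a quantum linear classifier strictly more expressive when arbitrary states may serve as examples. We determine how much of this hierarchy remains when the examples come from a fixed feature map. For every nonconstant analytic pure-state feature map, a ratio of dimensions $\mu$ determines the largest rank ever needed, up to a factor linear in the number of qubits. If the map has real amplitudes, the largest rank needed for its $n$-fold tensor power, with a separate input in each factor, is $(\frac12+o(1))\mu^n$. For angle encoding on $n$ qubits this gives a sharp threshold at $\frac12(3/2)^n$. Below it, some separable training sets force an error arbitrarily close to $1/2$. Slightly above it, every model function is reproduced exactly. The observables are restricted only in rank, not in norm or circuit size.

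## 1 Introduction

A quantum linear classifier encodes an input $x$ as a state $\rho(x)$ and compares the expectation value of an observable $\mathcal O$ with a threshold [2, 3]. Choosing the admissible observables means trading training error against generalization. Gyurik, van Vreumingen and Dunjko [1] identified the rank of $\mathcal O$ as one way to control this trade-off. Their evidence on the side of training error is a *rank hierarchy*: there are finite sets of examples that can be classified with rank $r$ but with no smaller rank [1, Proposition 6].

Those examples are states chosen freely for a tomography protocol. In an application, the only available states are those the feature map produces, and many different observables agree on all of them. This paper asks how far the hierarchy extends for a given feature map. We call the largest rank that any separable training set requires the *height* of the map.

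**Our contributions.** The VC bound of [1] involves two quantities: the dimension of the span of a family of observables, and the dimension of the sum of their images. The height turns out to be governed by the largest ratio $\mu$ of these two quantities, computed for subspaces of the span of the *feature states*. All feature maps below are pure, analytic and nonconstant.

1. We bound the height in terms of $\mu$.

   (a) On $q$ qubits it lies between $\mu/2$ and $O(q\mu)$ (Proposition 1).

   (b) For the $n$-fold tensor power of a fixed map with real amplitudes it is $\frac12\mu^n$, up to an exponentially small relative error (Theorem 2). This is our main result. The constant $\frac12$ can fail for complex amplitudes.

2. We apply these bounds to standard encodings.

   (a) For angle encoding the height is $(\frac12+o(1))(3/2)^n$, an exponentially small fraction of the $2^n$ available ranks. For $n\ge2$, any rank below $\frac12(3/2)^n$ can force training error arbitrarily close to $1/2$ on separable data (Proposition 3).

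   (b) If each of $n$ angles is encoded on $D$ qubits, rank $2^{n-1}$ suffices however large $D$ is. This is the exact height once $D\ge n2^{n-2}$ (Proposition 4).

   (c) For angle encoding, the classifiers of rank at most $k$ have VC dimension $\Theta(\min\{k2^n,3^n\})$ (Corollary 5).

**Related work.** The space of functions produced by an encoding is well understood through Fourier analysis [4]. The rank needed to reach all of these functions is a question about signed sums of squares.

The parameter count behind our lower bound is standard in that setting [6]. We show that it persists when only finitely many labels must be matched. For upper bounds, the Barvinok–Pataki theorem [5] gives rank $\sqrt F$ for a function space of dimension $F$; see [6, 7] for sums-of-squares versions and other bounds. For angle encoding this is $3^{n/2}\approx1.732^n$, and we know of no earlier bound of smaller order. Theorem 2 improves exponentially on $\sqrt F$ for every map it covers.

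Over $\mathbb C$, Fröberg, Ottaviani and Shapiro [8] proved that a general form of even degree in $n+1$ variables is a sum of $2^n$ squares, which is sharp in large degree. Proposition 4 is a real trigonometric analogue and follows their tangent-space strategy. Taveira Blomenhofer and Casarotti [9] showed, under a symmetry assumption, that the generic rank exceeds the parameter count by at most the dimension of the variety. For angle encoding their error term $2^n$ dominates the main term $(3/2)^n$. Moreover, the general passage from generic to maximal rank, due to Blekherman and Teitler [10], costs a factor of two. Theorem 2 avoids both losses.

Our proofs use Flanders' lemma on matrices of maximal rank [11], a version of the doubling argument of [10], and King's balancing theorem for quiver representations [12]. Stability and tensor products of such representations also appear in the study of asymptotic spectra of tensors [13].

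**Organization.** Section 2 gives the definitions. Section 3 states the results and discusses their use in model selection. The proofs are in Appendices A to C.

## 2 Background and motivation

### 2.1 Quantum linear classifiers with a fixed feature map

Throughout, a *feature map* $\Phi$ is a nonconstant map $x\mapsto\rho(x)=|\psi(x)\rangle\langle\psi(x)|$. Here $x$ ranges over a connected open set $\mathcal X\subseteq\mathbb R^\ell$, and the unit vector $\psi(x)\in\mathbb C^N$ is real-analytic in $x$. This covers all unitary circuits whose rotation angles depend analytically on the input.

We call $\Phi$ *real* if $\psi(x)\in\mathbb R^N$ for all $x$. A global phase or a fixed unitary applied after the encoding changes none of the quantities below. The *tensor power* $\Phi^{\otimes n}$ sends $(x_1,\dots,x_n)\in\mathcal X^n$ to $\rho(x_1)\otimes\dots\otimes\rho(x_n)$.

Let
$$
\mathcal F_k=\big\{x\mapsto \mathrm{Tr}[\mathcal O\rho(x)]-d \;\big|\; \mathcal O\in\mathrm{Herm}(\mathbb C^N),\ \mathrm{rank}\,\mathcal O\le k,\ d\in\mathbb R\big\},
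$$
and let $\mathcal F=\mathcal F_N$ be the space of all *model functions*. A function $f$ assigns the label $+1$ where $f\ge0$ and $-1$ elsewhere. A finite set of labelled examples is *separable* if some $f\in\mathcal F$ classifies it correctly.

### 2.2 Height and density

**Definition 1 (Height).** The height $h(\Phi)$ is the least $k$ such that every separable set is classified correctly by some $f\in\mathcal F_k$. We write $H(\Phi)$ for the least $k$ with $\mathcal F_k=\mathcal F$.

Clearly $h\le H$. We prove lower bounds for $h$ and upper bounds for $H$.

Let $S_\Phi$ be the real span of the matrices $\rho(x)$, and put $F=\dim S_\Phi\ge2$. We identify $\mathcal F$ with the dual space of $S_\Phi$.

**Definition 2 (Density).** For a subspace $W\subseteq S_\Phi$ let $r(W)=\dim_{\mathbb C}\sum_{A\in W}\mathrm{Im}\,A$. The density of $\Phi$ is
$$
\mu(\Phi)=\max_{0\ne W\subseteq S_\Phi}\frac{\dim W}{r(W)}.
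$$

The motivation is as follows. As a functional on $W$, an observable of rank $k$ has at most about $2k\,r(W)$ real parameters, whereas an arbitrary functional has $\dim W$.

## 3 The height of the rank hierarchy

We first treat general feature maps and their tensor powers. We then turn to specific encodings and to model selection.

### 3.1 Height in terms of density

Up to a logarithm, the parameter count above is the only obstruction to low rank. The proof is in Appendix A.

**Proposition 1.** *Every feature map $\Phi$ of density $\mu$ satisfies*
$$
\mu/2\le h(\Phi)\le H(\Phi)\le(\mu+2)\ln F+2 .
$$

On $q$ qubits we have $F\le4^q$ and $\mu\ge1$, so the two sides differ by a factor $O(q)$. For tensor powers of real maps the gap closes, including the leading constant.

**Theorem 2.** *Let $\Phi$ be a real feature map of density $\mu$. Then $\mu\ge3/2$, and there are $C,c>0$ depending only on $\Phi$ such that for all $n\ge1$,*
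$$
\tfrac12\mu^n\le h(\Phi^{\otimes n})\le H(\Phi^{\otimes n})\le\tfrac12\mu^n\,(1+Ce^{-cn}).
$$
*The upper bound is attained with threshold $d=0$.*

The proof, in Appendix B, writes the zero function as a signed sum of terms $|\langle u|\psi(x)\rangle|^2$ in such a way that perturbing the vectors $u$ produces every small model function. Using each vector twice with opposite signs would waste half the rank. Instead we pair $a\otimes b$ with $a\otimes\bar b$. On real product states these two vectors give the same function, but their perturbations are almost independent. We show that about $\mu^n/4$ random pairs reach all but an exponentially small fraction of the directions in $\mathcal F$, and that the remaining directions are cheap to reach.

**Remarks.**

(i) Realness cannot simply be dropped. For $\psi(x,y)=\cos x\,|0\rangle+e^{\mathrm iy}\sin x\,|1\rangle$ we have $\mu=2$ but $h(\Phi^{\otimes n})=2^n-1$ (Appendix A.1).

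(ii) For a real map, $\dim W\le r(r+1)/2$ with $r=r(W)$, and a maximizing $W$ has $r\ge2$. Hence $\mu^2\le\frac34F$, so $\mu^n$ is exponentially smaller than the Barvinok–Pataki bound $F^{n/2}$.

### 3.2 Height of standard encodings

Let $\Phi_D$ be given by
$$
\psi(x)=(\cos x\,|0\rangle+\sin x\,|1\rangle)^{\otimes D},\qquad x\in\mathbb R.
$$
Then $\Phi_1^{\otimes n}$ is *angle encoding*, and $\Phi_D^{\otimes n}$ repeats each angle $D$ times in parallel [3, 4]. Appendix C shows that
$$
\mu(\Phi_D)=\frac{2D+1}{D+1}.\tag{1}
$$
For amplitude encoding of real unit vectors in $\mathbb R^N$, $N\ge2$, the space $S_\Phi$ consists of all real symmetric matrices, so $\mu=(N+1)/2$. Theorem 2 therefore gives the following heights, for fixed $D$ and $N$.

| Encoding of each of the $n$ inputs | Height, up to a factor $1+o(1)$ |
|---|---|
| one angle on one qubit | $\frac12\left(\frac32\right)^n$ |
| one angle on $D$ qubits | $\frac12\left(\frac{2D+1}{D+1}\right)^n$ |
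| $N$ real amplitudes | $\frac12\left(\frac{N+1}{2}\right)^n$ |

The first row also has an algebraic form, obtained by substituting $y_i=\tan x_i$ and splitting each $|\langle u|\psi\rangle|^2$ into two real squares. Every real polynomial of degree at most two in each of $n$ variables is a signed sum of $(1+o(1))(3/2)^n$ squares of multilinear polynomials. This matches the parameter count $3^n/2^n$.

Below the threshold, low rank can fail on almost half of the examples.

**Proposition 3.** *Consider angle encoding on $n\ge2$ qubits, and let $k<\frac12(3/2)^n$ and $m\ge3^n$. There is a separable set of $2m$ examples on which every $f\in\mathcal F_k$ has training error at least $\frac12-\frac{3^n}{2m}$.*

When the number of inputs is fixed, repeating the encoding on more qubits eventually stops raising the height.

**Proposition 4.** *For all $n,D\ge1$ we have $H(\Phi_D^{\otimes n})\le2^{n-1}$. If $D\ge n2^{n-2}$, then $h(\Phi_D^{\otimes n})=H(\Phi_D^{\otimes n})=2^{n-1}$.*

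For example, with two input angles, rank two suffices on any number of qubits. Both propositions are proved in Appendix C.

### 3.3 Rank regularization in practice

Structural risk minimization over the nested classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ can stop at $H(\Phi)$, since the classes coincide from there on. For angle encoding we can also determine the order of the VC dimension at every level. The proof is in Appendix C.

**Corollary 5.** *For angle encoding on $n$ qubits and every $k\ge1$, the classifiers given by $\mathcal F_k$ have VC dimension $\Theta(\min\{k2^n,3^n\})$, with absolute constants.*

For these classes the bound of [1, Proposition 3] equals $4^n+1$ at every rank, because rank-one observables already span all observables. The actual capacity grows linearly with the rank and saturates at a rank of order $(3/2)^n$.

Two limitations matter for applications. First, a low-rank observable that reproduces a given function may have a much larger norm or need a deeper circuit, so lowering the rank need not save measurements. Second, Theorem 2 does not cover entangling complex encodings such as that of [2]. For those we have only Proposition 1, and we do not know whether its logarithm is necessary.

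## A Proof of Proposition 1

### A.1 The lower bound

**Lemma 6.** *If $k<\mu/2$, then $\mathcal F_k$ lies in a proper algebraic subset of $\mathcal F$.*

*Proof.* For $k=0$ this holds because $F\ge2$. Let $k\ge1$, let $W$ attain $\mu$, and let $P$ project onto the sum of the images of $W$, which has dimension $r$. For $A\in W$ we have $\mathrm{Tr}[\mathcal OA]=\mathrm{Tr}[P\mathcal OPA]$.

If $\mathrm{rank}\,\mathcal O\le k$, then $P\mathcal OP=\sum_{j\le k}\pm u_ju_j^*$ with $u_j\in\mathrm{Im}\,P\cong\mathbb C^r$, and the first coordinate of each $u_j$ can be taken real. Including $d$, each choice of signs leaves $(2r-1)k+1\le2rk<\dim W$ real parameters. The restrictions of $\mathcal F_k$ to $W$ thus lie in finitely many polynomial images of spaces of dimension less than $\dim W$. Some nonzero polynomial vanishes on all of these images. ∎

The next lemma passes from functions to labels. Let $\partial$ denote the derivative in a fixed direction $e\in\mathbb R^\ell$.

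**Lemma 7.** *Let $f\in\mathcal F\setminus\overline{\mathcal F_k}$. Let $x_1,\dots,x_m$, with $m\ge F-1$, be distinct zeros of $f$ such that $\partial f(x_i)\neq0$ and any $F-1$ of the $\rho(x_i)$ are linearly independent. Label the $2m$ points $x_i\pm se$ by $f$. For all small $s>0$, every $g\in\mathcal F_k$ misclassifies at least $m-F+2$ of them.*

*Proof.* For small $s$, the two points of each pair have opposite labels. If the claim fails, there are $g_s\in\mathcal F_k$, along a sequence $s\to0$, that classify $F-1$ entire pairs correctly. We may assume these are always the same pairs.

Each $g_s$ is nonzero and has a zero on the segment joining each of these pairs. Normalize the $g_s$ and pass to a limit $0\ne g\in\overline{\mathcal F_k}$. Then $g$ vanishes at $F-1$ of the $x_i$, so it is a multiple of $f$. Since $\mathcal F_k$ is closed under real scalars, $f\in\overline{\mathcal F_k}$, a contradiction. ∎

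**Lemma 8.** *If $\mathcal F_k$ lies in a proper algebraic subset of $\mathcal F$, then $h(\Phi)>k$.*

*Proof.* Choose $e$ and $x$ with $\partial\rho(x)\ne0$. This matrix belongs to $S_\Phi$ and is traceless, so it is independent of $\rho(x)$. The two can be completed to a basis of $S_\Phi$ by feature states. Hence, for each $i$, the analytic function
$$
\det\big(\rho(x_1),\dots,\rho(x_{F-1}),\partial\rho(x_i)\big)
$$
is not identically zero on the connected set $\mathcal X^{F-1}$. Choose a point at which all $F-1$ determinants are nonzero.

Let $0\ne f_0\in\mathcal F$ vanish at $x_1,\dots,x_{F-1}$. Then $\partial f_0(x_i)\neq0$ for every $i$. By the implicit function theorem, each $f$ near $f_0$ has nearby zeros with nonzero derivative and independent feature states. Some such $f$ lies outside $\overline{\mathcal F_k}$, and Lemma 7 applies with $m=F-1$. ∎

Lemmas 6 and 8 give $h\ge\mu/2$.

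In Remark (i), the tensor power spans all of $\mathrm{Herm}(\mathbb C^{2^n})$. If $\mathrm{rank}\,\mathcal O\le2^n-2$, then $\mathcal O-dI$ has a repeated eigenvalue, which is a proper algebraic condition. Lemma 8 gives $h\ge2^n-1$. Conversely, the threshold can always absorb one eigenvalue, so $H\le2^n-1$.

### A.2 The upper bound

For fixed signs $\epsilon_j\in\{\pm1\}$ define $Q:(\mathbb C^N)^k\to\mathcal F_k$ by
$$
Q(u)(x)=\sum_{j=1}^k\epsilon_j|\langle u_j|\psi(x)\rangle|^2 .
$$

**Lemma 9.** *The annihilator of the image of the differential $dQ_u$ is $\{A\in S_\Phi: Au_1=\dots=Au_k=0\}$. If this space is zero and $Q(u)$ is a constant function, then $\mathcal F_k=\mathcal F$. If moreover $Q(u)=0$, no threshold is needed.*

*Proof.* The differential sends $v$ to the functional $A\mapsto2\sum_j\epsilon_j\mathrm{Re}\langle v_j|Au_j\rangle$, which gives the first claim. If it is onto, the image of $Q$ contains a neighbourhood of the constant $Q(u)$. For any $f\in\mathcal F$ there are then $s>0$ and $u'$ with $f=(Q(u')-Q(u))/s$. ∎

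It is convenient to study the kernel condition abstractly. A *(Kronecker) module* is a linear map $u\mapsto T_u$ from $U$ to $\mathrm{Hom}(S,V)$, where all three spaces are finite-dimensional over $\mathbb R$, or all over $\mathbb C$. For $W\subseteq S$ write $U\cdot W=\sum_uT_uW$. The module has *density at most $\kappa$* if $\dim W\le\kappa\dim(U\cdot W)$ for all $W$. A family of vectors $u_j$ *separates* it if $\bigcap_j\ker T_{u_j}=0$.

**Lemma 10.** *A module with $S\neq0$ and density at most $\kappa$ is separated by at most $(1+\kappa)\ln\dim S+1$ vectors.*

*Proof.* Let $W$ be the common kernel of the vectors chosen so far. Choose $u$ maximizing $\dim T_uW$, and let $W'=W\cap\ker T_u$.

We claim that $U\cdot W'\subseteq T_uW$; this is Flanders' argument. Suppose $T_{u'}A\notin T_uW$ for some $A\in W'$. Choose $A_i\in W$ such that the $T_uA_i$ form a basis of $T_uW$. For small $s\ne0$, the vectors $T_{u+su'}A_i$ and $T_{u+su'}A=sT_{u'}A$ are independent. This contradicts the choice of $u$.

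Consequently $\dim W'\le\kappa(\dim W-\dim W')$. Each step therefore multiplies the dimension by at most $\kappa/(1+\kappa)\le e^{-1/(1+\kappa)}$. ∎

Apply this over $\mathbb R$ to $S=S_\Phi$, $U=V=\mathbb C^N$ and $T_uA=Au$. The density is at most $\mu/2$, so at most $(1+\mu/2)\ln F+1$ vectors separate. Use each of them twice, with opposite signs. Then $Q(u)=0$, and Lemma 9 completes the proof of Proposition 1. ∎

## B Proof of Theorem 2

The coordinates of $\psi$ span a space of analytic functions of dimension $r=r(S_\Phi)\ge2$, and their pairwise products span $\mathcal F$. Choose a basis of this space whose Taylor series at a fixed point have distinct lowest monomials in graded lexicographic order. The products then have at least $2r-1$ distinct lowest monomials. Thus $\mu\ge(2r-1)/r\ge3/2$.

We have $S_{\Phi^{\otimes n}}=S_\Phi^{\otimes n}$ and $r(W^{\otimes n})=r(W)^n$. Hence $\mu(\Phi^{\otimes n})\ge\mu^n$, and Proposition 1 gives the lower bound.

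For the upper bound we may assume that $n$ is large. All constants below depend only on $\Phi$. Put $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. A *block* is a family of four vectors
$$
a_i\otimes b_l\quad(i,l\in\{0,1\}),\qquad a_0,a_1\in(\mathbb C^N)^{\otimes n'},\quad b_0,b_1\in(\mathbb C^N)^{\otimes n''}.
$$
Let $T$ be the complex module $T_uA=Au$ on the complex span $S_{\mathbb C}$ of $S_\Phi$, with $U=\mathbb C^N$. We will prove the following statement.

**Proposition 11.** *There is $c>0$ such that, for large $n$, the module $T^{\otimes n}$ is separated by $\lfloor\mu^n/4\rfloor$ blocks and $t\le e^{-cn}\mu^n$ further vectors. All the $a_i$, the $b_l$ and the further vectors can be taken real.*

*Proof of Theorem 2 from Proposition 11.* For each block put $a=a_0+\mathrm ia_1$ and $b=b_0+\mathrm ib_1$. Include $a\otimes b$ with sign $+$ and $a\otimes\bar b$ with sign $-$. Every feature state is a product $\psi'\otimes\psi''$ of real vectors, so
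$$
|\langle a\otimes b|\psi'\otimes\psi''\rangle|^2=|\langle a\otimes\bar b|\psi'\otimes\psi''\rangle|^2 .
$$
Include each further vector twice, with opposite signs. Then $Q(u)=0$.

A real matrix that annihilates $a\otimes b$ and $a\otimes\bar b$ annihilates $a\otimes b_0$ and $a\otimes b_1$. Taking real and imaginary parts, it annihilates the whole block. Lemma 9 therefore applies with $k=2\lfloor\mu^n/4\rfloor+2t$. ∎

### B.1 Reduction to stable factors

The complex module $T$ also has density at most $\mu$. To see this, let $\mu'$ be the largest ratio $\dim W/\dim(U\cdot W)$ over complex subspaces, and put $\phi(W)=\dim W-\mu'\dim(U\cdot W)\le0$. If $W$ attains $\mu'$, then
$$
\phi(W+\bar W)+\phi(W\cap\bar W)\ge\phi(W)+\phi(\bar W)=0 .
$$
So $W+\bar W$ attains $\mu'$ as well. It is the complexification of a subspace of $S_\Phi$, whence $\mu'=\mu$.

The *slope* of a module is $\nu=\dim S/\dim V$. The module is *stable* if $U\cdot S=V\neq0$ and $\dim W<\nu\dim(U\cdot W)$ for every nonzero proper $W\subset S$.

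Let $S_1\subseteq S_{\mathbb C}$ have the smallest dimension among the subspaces attaining $\mu$. The module restricted to $S_1\to U\cdot S_1$ is stable. The quotient module again has density at most $\mu$, because for $W\supseteq S_1$,
$$
\dim W-\dim S_1\le\mu\,\big(\dim(U\cdot W)-\dim(U\cdot S_1)\big).
$$
Repeat this in the quotient, using its own largest ratio, and continue until $S_{\mathbb C}$ is exhausted. After choosing complements, all the $T_u$ are simultaneously block triangular. The diagonal parts are finitely many stable modules $T^{(1)},T^{(2)},\dots$, each of slope at most $\mu$.

In lexicographic order, $T^{\otimes n}$ is block triangular as well. Its diagonal parts are the *product modules*
$$
T^{(i_1)}\otimes\dots\otimes T^{(i_n)} .
$$
A family that separates every product module separates $T^{\otimes n}$. Indeed, the last nonzero component of an element of the common kernel would lie in the common kernel of a product module.

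Fix the numbers of blocks and of further vectors. Separation of a product module means that some maximal minor is nonzero, and each minor is a polynomial in the coordinates of the $a_i$, the $b_l$ and the further vectors. A finite product of nonzero complex polynomials is nonzero at some real point. It therefore suffices to separate **each product module on its own, using complex vectors**, with uniform bounds on their number.

### B.2 Balancing and a spectral gap

Write $T_p$ for the value of a module at the $p$-th standard basis vector of $U$. We use King's theorem [12, Section 6] in the following form: *for a stable complex module of slope $\nu$ there are inner products on $S$ and $V$ such that*
$$
\sum_pT_p^*T_p=I_S,\qquad\sum_pT_pT_p^*=\nu I_V.\tag{2}
$$
Fix such inner products for each $T^{(i)}$. Every product module then satisfies (2) too, with slope $\nu\le\mu^n$.

From now on $\mathrm{tr}$ is the trace divided by the dimension. We set $\langle X,Y\rangle=\mathrm{tr}(X^*Y)$, $\|X\|_2^2=\langle X,X\rangle$ and $\|X\|_1=\mathrm{tr}|X|\le\|X\|_2$. The operator norm is $\|X\|_\infty$. For a module satisfying (2), define
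$$
M(X)=\frac1\nu\sum_pT_pXT_p^*,\qquad M^\dagger(Y)=\sum_pT_p^*YT_p .
$$
These maps are adjoint to each other, completely positive, unital and $\mathrm{tr}$-preserving. In particular, $M$ does not increase $\|\cdot\|_1$ on Hermitian matrices.

If $P$ is the orthogonal projection onto $U\cdot W$, then by (2),
$$
M^\dagger(P)A=A\qquad\text{for all }A\in W.\tag{3}
$$
Thus $\dim W\le\mathrm{Tr}\,M^\dagger(P)=\nu\,\mathrm{rank}\,P$, and the module has density at most $\nu$.

**Lemma 12.** *For every $\eta>0$ there is $\eta'>0$ with the following property. Put $L=e^{\eta n}$ and $\theta=e^{-\eta'n}$. For every product module there are finite families of operators $X_\alpha$ on $S$ and $Y_\alpha$ on $V$ with $\sum_\alpha\|X_\alpha\|_\infty^2\le L$ and $\sum_\alpha\|Y_\alpha\|_\infty^2\le L$, such that for all $X$ and $Y$,*
$$
\|M(X)\|_2^2\le\theta^2\|X\|_2^2+\sum_\alpha|\langle X_\alpha,X\rangle|^2,\qquad
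\|M^\dagger(Y)\|_2^2\le\theta^2\|Y\|_2^2+\sum_\alpha|\langle Y_\alpha,Y\rangle|^2 .
$$

*Proof.* First consider one stable factor. The map $\iota A=(T_pA)_p$ is an isometry, and $M^\dagger(Y)=\iota^*(Y\otimes I)\iota$. For Hermitian $Y$,
$$
\|Y\|_2^2-\|M^\dagger(Y)\|_2^2=\mathrm{tr}\big[\iota^*(Y\otimes I)(I-\iota\iota^*)(Y\otimes I)\iota\big]\ge0 .
$$
Equality forces the range of $\iota$ to be invariant under $Y\otimes I$.

Suppose this happens for a nonscalar $Y$, and let $P\ne0,I$ be a spectral projection of $Y$. Then $M^\dagger(P)$ is a projection. Its range $W$ has dimension $\nu\,\mathrm{rank}\,P$, so it is nonzero and proper, and $U\cdot W\subseteq\mathrm{Im}\,P$. This contradicts stability.

Hence $M^\dagger$ strictly contracts traceless Hermitian matrices. It preserves Hermiticity, so it strictly contracts all traceless matrices. Thus $M$ has singular value $1$ at the identity, and its other singular values are at most some $\lambda\in(0,1)$. Take one $\lambda$ that works for all the stable factors.

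Let $K$ bound $\dim S$ and $\dim V$ for these factors. Each has at most $K^2$ pairs of singular vectors, and a unit singular vector $X$ satisfies $\|X\|_\infty^2\le K$.

For a product module, $M$ is the tensor product of the individual maps, so its singular vectors are tensor products. Let $X_\alpha,Y_\alpha$ be the pairs with at most $\zeta n$ nonidentity factors. Both sums of squared operator norms are at most
$$
\sum_{w\le\zeta n}\binom nwK^{3w}\le e^{\eta n}
$$
if $\zeta>0$ is small enough in terms of $\eta$ and $K$. All remaining singular values are at most $\theta=\lambda^{\zeta n}$. ∎

### B.3 Random blocks remove almost the whole kernel

Fix a product module of slope $\nu$, and note that $\ln\dim S=O(n)$. If $\nu\le\mu^{0.9n}$, Lemma 10 separates it with $O(n\mu^{0.9n})$ further vectors, which is enough. We therefore assume $\nu>\mu^{0.9n}$.

Split the module as $T'\otimes T''$, with $n'$ and $n''$ factors and slopes $\nu'$ and $\nu''$. Both slopes are at most $\mu^{\lceil n/2\rceil}$ and their product is $\nu$. For $n\ge4$ it follows that
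$$
\nu',\nu''\ge\mu^{n/4}.
$$

Choose a block with independent standard complex Gaussian vectors $a_0,a_1,b_0,b_1$. Define $G:S\to V^4$ by $GA=(T_{a_i\otimes b_l}A)_{i,l}$. By (2), $\mathbb E\,G^*G=4I$.

**Lemma 13.** *For every fixed orthogonal projection $R$ on $S$,*
$$
\mathbb E\,\big\|\nu^{-1}GRG^*-I_4\otimes M(R)\big\|_2^2\le12\mu^{-n/4}.
$$

*Proof.* Let $\Lambda(Z)=\nu^{-1}\sum_{p,q}Z_{pq}T_pRT_q^*$, so that $\Lambda(I)=M(R)$. As a $4\times4$ array of operators on $V$, the matrix $\nu^{-1}GRG^*$ has entries $\Lambda(a_ia_{i'}^*\otimes b_lb_{l'}^*)$.

Write $a_ia_{i'}^*=\delta_{ii'}I+Z'$ and $b_lb_{l'}^*=\delta_{ll'}I+Z''$. The matrices $Z'$ and $Z''$ are independent. By Wick's formula, each has centred, uncorrelated entries of variance one. The corresponding entry of the difference in the lemma is
$$
\Lambda(Z'\otimes Z'')+\delta_{ll'}\Lambda(Z'\otimes I)+\delta_{ii'}\Lambda(I\otimes Z''),
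$$
a sum of three uncorrelated terms. By (2),
$$
\mathbb E\|\Lambda(Z'\otimes Z'')\|_2^2=\frac{\sum_{p,q}\mathrm{Tr}[T_pRT_q^*T_qRT_p^*]}{\nu^2\dim V}=\frac{\mathrm{Tr}\,R^2}{\nu^2\dim V}\le\frac1\nu .
$$

For the second term, let $\tilde R=(\mathrm{id}\otimes M'')(R)$. This operator on $S'\otimes V''$ satisfies $0\preceq\tilde R\preceq I$, and
$$
\Lambda(Z'\otimes I)=\frac1{\nu'}\sum_{p,q}Z'_{pq}(T'_p\otimes I)\tilde R(T'_q\otimes I)^* .
$$
The same computation gives
$$
\mathbb E\|\Lambda(Z'\otimes I)\|_2^2=\frac{\mathrm{Tr}\,\tilde R^2}{\nu'^2\dim V}\le\frac{\dim S'\dim V''}{\nu'^2\dim V'\dim V''}=\frac1{\nu'} .
$$
Likewise the third term contributes at most $1/\nu''$. Each of the 16 entries therefore has mean squared norm at most $3\mu^{-n/4}$. The normalization of the trace on $V^4$ divides their sum by four. ∎

Take independent copies $G_1,G_2,\dots$ of $G$. Let $R_j$ be the orthogonal projection onto $\bigcap_{i\le j}\ker G_i$, with $R_0=I$. If every block imposed $4\dim V$ new conditions, then $\mathrm{tr}\,R_j$ would equal
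$$
\tau_j=1-4j/\nu .
$$
We show that $\mathbb ER_j$ stays close to $\tau_jI$. Put $J=\lfloor\nu/4\rfloor$, and for $j<J$ put $c_j=4/(\nu\tau_j)$. Then $0<c_j\le1$ and $\tau_{j+1}=(1-c_j)\tau_j$.

**Lemma 14.** *There is $\xi=e^{-\Omega(n)}$, the same for all product modules with $\nu>\mu^{0.9n}$, such that for $j\le J$,*
$$
\Delta_j:=\|\mathbb ER_j-\tau_jI\|_1\le\xi\sum_{i<j}c_i .
$$

*Proof.* *Concentration.* Apply Lemma 12 with $L=\mu^{n/8}$. The Efron–Stein inequality [14] states that a function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_i\mathbb E|Z-Z_i|^2$ whenever $Z_i$ does not depend on the $i$-th variable.

Omitting one block increases $R_j$ by a projection of rank at most $4\dim V$. This changes $\langle X_\alpha,R_j\rangle$ by at most $4\|X_\alpha\|_\infty/\nu$. Since $j\le\nu/4$, we get $\mathrm{Var}\langle X_\alpha,R_j\rangle\le4\|X_\alpha\|_\infty^2/\nu$. Also $\mathbb E\|R_j-\mathbb ER_j\|_2^2\le1$, so
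$$
\mathbb E\|M(R_j-\mathbb ER_j)\|_2^2\le\theta^2+4L/\nu .
$$

For $j<J$ let $B_j=\nu^{-1}G_{j+1}R_jG_{j+1}^*$, and decompose
$$
B_j-\tau_jI=\big(B_j-I_4\otimes M(R_j)\big)+I_4\otimes M(R_j-\mathbb ER_j)+I_4\otimes M(\mathbb ER_j-\tau_jI).
$$
Lemma 13, applied conditionally on $R_j$, bounds the first term. The preceding estimate bounds the second. The third has $\|\cdot\|_1$ at most $\Delta_j$. Hence
$$
\mathbb E\|B_j-\tau_jI\|_1\le\xi+\Delta_j,\qquad\xi:=\theta+6\mu^{-n/8}.\tag{4}
$$

*One step.* Let $C_j=\nu^{-1}R_jG_{j+1}^*G_{j+1}R_j$. It has the same nonzero eigenvalues as $B_j$, with multiplicities, and the projection onto its range is $R_j-R_{j+1}$. Therefore
$$
\mathrm{Tr}\,|R_j-R_{j+1}-C_j/\tau_j|\le\mathrm{Tr}\,|I-B_j/\tau_j| .
$$
After normalizing the traces, this reads
$$
\|R_j-R_{j+1}-C_j/\tau_j\|_1\le c_j\|B_j-\tau_jI\|_1 .
$$
Since $\mathbb E\,G^*G=4I$, we have $\mathbb E\,C_j/\tau_j=c_j\mathbb ER_j$. Taking expectations and using (4),
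$$
\|\mathbb ER_{j+1}-(1-c_j)\mathbb ER_j\|_1\le c_j(\xi+\Delta_j).
$$
As $\tau_{j+1}=(1-c_j)\tau_j$, we conclude that
$$
\Delta_{j+1}\le(1-c_j)\Delta_j+c_j(\xi+\Delta_j)=\Delta_j+c_j\xi .
$$
The lemma follows from $\Delta_0=0$. ∎

Now $\tau_J<4/\nu$ and $\sum_{j<J}c_j=\sum_{j<J}(\nu/4-j)^{-1}\le1+\ln\nu$. So there is a constant $\gamma>0$ such that, for large $n$,
$$
\mathbb E\,\mathrm{tr}\,R_J\le4/\nu+\xi(1+\ln\nu)\le\delta:=e^{-\gamma n}.
$$
Fix $J$ blocks whose common kernel $W_0$ satisfies $\dim W_0\le\delta\dim S$.

### B.4 The remaining kernel has small density

Apply Lemma 12 again, now with $L=e^{\gamma n/2}$ and the corresponding $\theta$. Let $0\ne W\subseteq W_0$, let $P$ project onto $U\cdot W$, and put $\beta=\mathrm{tr}\,P>0$. By (3) and $|\langle Y_\alpha,P\rangle|\le\beta\|Y_\alpha\|_\infty$,
$$
\frac{\dim W}{\dim S}\le\|M^\dagger(P)\|_2^2\le\theta^2\beta+L\beta^2 .
$$
The left side is also at most $\delta$. Therefore
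$$
\frac{\dim W}{\dim(U\cdot W)}\le\nu\min\Big\{\frac\delta\beta,\ \theta^2+L\beta\Big\}\le\nu\big(\theta^2+\sqrt{L\delta}\big)\le e^{-\Omega(n)}\mu^n .
$$
By Lemma 10, the module restricted to $W_0$ is separated by $O(n)(1+e^{-\Omega(n)}\mu^n)$ further vectors.

Since $\mu>1$, this count and the count $O(n\mu^{0.9n})$ for small slopes are both at most $e^{-cn}\mu^n$, for some $c>0$ and all large $n$. Finally, $J\le\lfloor\mu^n/4\rfloor$, and adding blocks or vectors preserves separation. Together with Section B.1, this proves Proposition 11 and hence Theorem 2. ∎

## C Proofs of Sections 3.2 and 3.3

### C.1 Proof of Equation (1)

For $\Phi_D$, the map $u\mapsto u^T\psi$ identifies the symmetric subspace with the space $\mathcal A$ of forms of degree $D$ in $(\cos x,\sin x)$. The model functions are the forms of degree $2D$. Thus $r(S_{\Phi_D})=D+1$ and $F=2D+1$.

Let $W\subseteq S_{\mathbb C}$ have $r(W)=r\le D$. Its common kernel within the symmetric subspace corresponds to a subspace $\mathcal K\subseteq\mathcal A$ of dimension $D+1-r\geq1$. The pairing of $A$ with the function $(v^T\psi)(u^T\psi)$ is $v^TAu$, so $W$ annihilates the span $\mathcal K\mathcal A$ of the products. Comparing lowest monomials gives $\dim\mathcal K\mathcal A\ge\dim\mathcal K+D$, and hence $\dim W\le r$.

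The whole space is therefore the unique maximizer. This proves (1), and it shows that the module $S_{\mathbb C}\to U\cdot S_{\mathbb C}$ is stable. ∎

### C.2 Proof of Proposition 3

On $(-\pi/2,\pi/2)^n$ put $y_i=\tan x_i$. The model functions are $p(y)/\prod_i(1+y_i^2)$, where $p$ has degree at most two in each variable. For $n\ge2$, Bertini's theorem shows that a generic such $p$ is irreducible over $\mathbb C$, and it has degree exactly two in each variable.

By Lemma 6, we can choose such a real $p$ close to the polynomial $y_1$, with its model function $f$ outside $\overline{\mathcal F_k}$. The zero set of $f$ contains an $(n-1)$-dimensional manifold $Z$ on which $\partial f/\partial x_1\ne0$.

In the coordinates $y$, every nonempty open part of $Z$ is Zariski dense in $\{p=0\}$. The polynomial of a model function that vanishes on such a part is divisible by $p$, so by its degrees it is a scalar multiple of $p$. Hence, for every proper subspace of the hyperplane $\ker f$, the points $x\in Z$ whose feature state lies in that subspace form a closed nowhere dense subset of $Z$.

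We can therefore choose $m$ points of $Z$ one after another so that any $F-1$ of their feature states are independent. Lemma 7 with $F=3^n$ gives at least $m-3^n+2$ errors among the $2m$ examples. ∎

### C.3 Proof of Proposition 4

For $\sigma\in\{\pm1\}^n$ let $u_\sigma=\bigotimes_i(|0\rangle+\mathrm i\sigma_i|1\rangle)^{\otimes D}$, so that $u_\sigma^T\psi(x)=e^{\mathrm iD\sigma\cdot x}$. Use the $2^{n-1}$ vectors with $\sigma_1=1$, all with sign $+$. Then $Q(u)$ is constant.

Suppose a matrix $A$ in the real span of the feature states annihilates these vectors. Being real, it also annihilates their conjugates $u_{-\sigma}$. It therefore pairs to zero with $e^{\mathrm i(D\sigma+\omega)\cdot x}$ for every $\sigma$ and every $\omega\in\{-D,-D+2,\dots,D\}^n$. These frequencies exhaust $\{-2D,-2D+2,\dots,2D\}^n$, so $A=0$. Lemma 9 gives $H\le2^{n-1}$.

If $D\ge n2^{n-2}$, the lower bound of Theorem 2 and Bernoulli's inequality give
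$$
h\ge2^{n-1}\Big(1-\frac1{2D+2}\Big)^n\ge2^{n-1}-\frac{n2^{n-2}}{D+1}>2^{n-1}-1 .
$$
Since $h$ is an integer, $h=H=2^{n-1}$. ∎

### C.4 Proof of Corollary 5

*Upper bound.* The VC dimension is at most $\dim\mathcal F=3^n$. Moreover, writing $\mathcal O=\sum_{j\le k}\lambda_ju_ju_j^*$, each label is the sign of a cubic polynomial in $O(k2^n)$ real parameters. A class defined by one polynomial inequality of bounded degree in $p$ real parameters has VC dimension $O(p)$ [15].

*Lower bound.* All $2^n$ computational basis states are feature states. They are shattered by the observables $uu^*$ with $u\in\{0,1\}^{2^n}$ and $d=\frac12$. This settles the case $k=1$ and the case of bounded $n$.

Otherwise let $\nu=(3/2)^n$ and $j=\min\{\lfloor k/2\rfloor,\lfloor\nu/8\rfloor\}$. By Section C.1 there is only one product module, and its slope is $\nu$. For $i<j$ we have $c_i\le8/\nu$, so Lemma 14 gives
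$$
\mathbb E\,\mathrm{tr}\,R_j\le1-\frac{4j}\nu(1-2\xi).
$$
For large $n$, some $j$ blocks thus have a common kernel of codimension at least $2j2^n$. This is the nonvanishing of a minor, so the blocks can be taken real.

Pair them as in the proof of Theorem 2. This gives $2j\le k$ vectors with $Q(u)=0$, and by Lemma 9 the image of $dQ_u$ has dimension at least $2j2^n$. A space of functions of that dimension takes arbitrary values on some set of $2j2^n$ points. Since $Q(u+sv)=s\,dQ_u(v)+O(s^2)$, these points are shattered by $\mathcal F_k$. ∎
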